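# Causal Discovery from a Subset of the PC Stages and the Cost of Stopping Reverse-order Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC algorithm tests conditional independence in stages, one for each size of the conditioning set. Reverse-order pruning runs these stages from the largest size down. We ask what is known about the causal graph when only some of the stages have been run. Existing answers cover the first stages of the forward order and the top stage alone. We prove that every range of consecutive stages, including any single stage, is described exactly by an ancestral graph. In this graph, skipped high stages appear as latent confounding and skipped low stages appear as selection bias. This gives a polynomial-time test of whether two DAGs can be distinguished by an arbitrary set of stages. If reverse-order pruning stops at stage $\ell$, all false edges lie among $\ell+1$ nodes, and every edge it orients is a true edge with its true direction. However, finding a DAG that explains the tests is NP-hard after any fixed number of reverse stages, although it is polynomial after any fixed number of forward stages. On graphs of bounded degree we solve this problem in time $2^{O(\ell)}n^{O(1)}$, which is optimal under the exponential time hypothesis.

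## 1 Introduction

Constraint-based causal discovery infers a directed acyclic graph (DAG) from conditional independence (CI) tests. The PC algorithm [2] arranges the tests on $n$ variables into stages $0,\dots,n-2$ by the size of the conditioning set. Together, the stages determine the Markov equivalence class [3]. A complete run can require exponentially many tests (see [19] for recent bounds), so it matters what a partial run establishes.

For the forward order this is well understood. Spirtes showed that the FCI algorithm remains sound when it is interrupted [4]. Wienöbst and Liśkiewicz constructed a DAG that matches stages $0,\dots,k$, and found all edges that such a DAG can contain, in polynomial time for fixed $k$ [5]. Kocaoglu characterized when two DAGs agree on these stages [6]. At the other end, stage $n-2$ reveals the moral graph. Verma and Pearl proved that recognizing moral graphs is NP-complete [7], and Li et al. extended this to bounded degree [8].

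However, these results do not cover the reverse-order pruning of Zhang et al. [1], which starts at stage $n-2$ and descends. Zhang et al. observe that their algorithm has no early termination rule. What does it know when it is interrupted? More generally, what does an arbitrary set of stages determine? We make three contributions.

- **Equivalence for any set of stages.** We represent every range of stages by an ancestral graph and characterize when two DAGs agree on it. Agreement on any set of stages can then be decided in polynomial time.
- **Sound early stopping.** An interrupted reverse run draws no false arrow, and its false edges are confined to a small set of nodes.
- **The cost of finding a DAG.** We give an algorithm that is exponential only in the number of skipped low stages. We also prove a lower bound that matches it on graphs of bounded degree.

Section 2 fixes the notation and Section 3 gives the characterization. Section 4 treats early stopping, Section 5 proves the limits, and Section 6 concludes. The longer proofs are in the appendix.

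## 2 Preliminaries

### 2.1 Bayesian Networks and Ancestral Graphs

Let $G$ be a DAG on a set $V$ of $n$ nodes. We assume the Markov and faithfulness conditions and an exact CI oracle, so tests are answered by $d$-separation. A set $Z\subseteq V\setminus\{i,j\}$ that $d$-separates $i$ and $j$ is a *separator* of that pair.

We write $an(B)$ for $B$ together with its ancestors, and $de(B)$ for $B$ together with its descendants. A set $A$ is *ancestral* if $an(A)=A$. The *moral graph* $G^m$ joins two nodes when they are adjacent or have a common child.

Ancestral graphs [10] describe DAGs with latent and selection variables. Each end of an edge is a tail or an arrowhead, which gives the edge types $\to$, $\leftrightarrow$ and $-$. A node $p$ is *anterior* to $q$ if $p=q$, or if some path from $p$ to $q$ has a tail at the start of each edge. A graph is *ancestral* if two conditions hold:

- An arrowhead at $p$ on an edge $pq$ implies that $p$ is not anterior to $q$.
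- No end of an undirected edge receives an arrowhead.

An inner node of a path is a *collider* if two arrowheads meet there. With this notion, separation is defined as for DAGs. An ancestral graph is *maximal*, or a MAG, if every nonadjacent pair has a separator. Two graphs with the same separators are *Markov equivalent*.

A path $(i,c,j)$ with nonadjacent ends is an *unshielded triple* with center $c$. In a DAG it is a *v-structure* if $c$ is a collider. A path $(i,q_1,\dots,q_r,c,j)$ with $r\ge1$ *discriminates* $c$ if its ends are nonadjacent and every $q_s$ is a collider and a parent of $j$. We use three known facts.

**(F1)** [10, Theorem 3.18] In an ancestral graph, let $A$ be the set of nodes anterior to $Z\cup\{i,j\}$. The *augmented graph* on $A$ joins two nodes when they are linked within $A$ by an edge, or by a path whose inner nodes are all colliders. Then $Z$ is a separator of $i,j$ if and only if deleting $Z$ disconnects them in the augmented graph. For a DAG, the augmented graph is $G[A]^m$.

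**(F2)** [11] Two MAGs are Markov equivalent if and only if they have the same skeleton and unshielded colliders, and each path that discriminates a node in both graphs gives it the same collider status in both.

**(F3)** [12, Sections 3.3–3.4] In a MAG, let $c$ be the center of an unshielded triple with ends $i,j$, or be discriminated by a path with ends $i,j$. For any separator $Z$ of $i,j$, the node $c$ is a collider there if and only if $c\notin Z$.

### 2.2 Stages of the PC Algorithm

*Stage $\ell$* consists of all tests with $|Z|=\ell$. Two graphs *agree* at a stage if they answer all of its tests alike. A *window* $[a,b]$ is the set of stages $a,\dots,b$, where $0\le a\le b\le n-2$. An interrupted forward run covers a window $[0,b]$, and an interrupted reverse run covers a window $[\ell,n-2]$.

A *record* of a window is what the pruning phase stores. It contains the graph $S$ of pairs that have no separator with size in the window. It also contains one such separator for every other pair.

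Implementations, including that of [1], often choose $Z$ among current neighbors only. Here a stage always includes all tests of its size. Our indistinguishability and hardness results also apply to runs that make fewer tests, while Section 4 requires a record in the above sense.

## 3 The Closure of a Window

We first determine the stages at which an edge can be deleted. For nonadjacent $i,j$, define

$$R_{ij}=de(\{c: i\to c\leftarrow j\}),\qquad \nu_{ij}=n-2-|R_{ij}|,$$

and let $\mu_{ij}$ be the smallest size of a separator.

**Proposition 1.** *The set $V\setminus(R_{ij}\cup\{i,j\})$ is a separator of $i,j$, and it contains every other separator. Any separator can be enlarged to it one node at a time through separators. Hence the sizes of the separators are exactly $\mu_{ij},\dots,\nu_{ij}$.*

The proof is in Appendix A.1. In particular, the maximum separator $\mathcal K^{\max}_{ij}$ of [1] is unique. The idea of removing common children and their descendants appears in the collider sets of Pellet and Elisseeff [9].

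A window $[a,b]$ can therefore miss a nonadjacent pair in only two ways. We call the pair *low* if $\nu_{ij}<a$, and *high* if $\mu_{ij}>b$.

### 3.1 A Motivating Example

Consider the DAG with edges $1\to2\to4\to5$ and $1\to3\to5$, in which two further nodes $6$ and $7$ both have parents $2,3,4,5$.

| Nonadjacent pair | 34 | 23 | 25 | 14 | 15, 16, 17 | 67 |
|---|---|---|---|---|---|---|
| Separator sizes | 1–2 | 1–3 | 2–3 | 1–5 | 2–5 | 4–5 |

Stage 3 alone deletes every false edge except the low pair $34$ and the high pair $67$. What remains includes the chordless cycle $1-2-4-3-1$, and the separators show no collider on this cycle. No orientation of $S$ as a DAG can explain that. An ancestral graph can, by leaving the cycle undirected, as it would under selection bias.

### 3.2 Equivalence Classes

**Definition.** Let $U$ be the smallest ancestral set of $G$ that contains all low pairs. The *closure* $C_{a,b}(G)$ has skeleton $S$. On an edge $pq$, it has a tail at $p$ if $p\in U\cup an(q)$, and an arrowhead at $p$ otherwise.

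In the example, $U=\{1,2,3,4\}$. The closure $C_{3,3}(G)$ consists of the undirected cycle, the edge $6\leftrightarrow7$, and the true edges into $5,6,7$.

**Theorem 1.** *For every DAG $G$ and window $[a,b]$, the closure $C_{a,b}(G)$ is a MAG that agrees with $G$ at all stages of the window. The set $U$ lies among the first $a+1$ nodes of every topological order of $G$.*

The proof is in Appendix A.2.

**Theorem 2.** *For two DAGs $G,H$ on $V$ and a window $[a,b]$, the following are equivalent.*

1. *$G$ and $H$ agree at all stages of the window.*
2. *$C_{a,b}(G)$ and $C_{a,b}(H)$ are Markov equivalent.*
3. *Some record of the window for $G$ is also a record for $H$.*

*Proof.* Theorem 1 gives (2)⇒(1), and (1)⇒(3) is immediate. Under (3), the closures have the same skeleton, and by Theorem 1 each recorded set is a separator in both. By (F3), these sets fix the status of every unshielded triple and every discriminated node. Now (F2) gives (2). ∎

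Thus one separator per deleted edge determines every test in the window, although a single stage may contain exponentially many tests.

**Corollary 1.** *Given two DAGs and any set $L$ of stages, one can decide in time polynomial in $n$ whether they agree at all stages in $L$. If they do not, one can find a test that distinguishes them.*

*Proof.* Treat each $\ell\in L$ as a window. Minimum separators are computable in polynomial time [13], and the proof of Proposition 1 enlarges them to any feasible size. We can therefore build a record for each graph and check its separators in the other graph. A failed check is a distinguishing test. If none fails, condition (3) holds. ∎

**Comparison with [3] and [6].** For the full window, Theorem 2 reduces to ordinary Markov equivalence. For $a=0$, the set $U$ is empty, the closure is Kocaoglu's $k$-closure, and the equivalence of (1) and (2) is his theorem. Representing a truncated run by an ancestral graph is an idea of [4] and [6]. The windows with $a>0$ require the undirected part, and they are what allows arbitrary sets of stages in Corollary 1.

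## 4 Stopping Reverse-order Pruning Early

Throughout this section the window is $[\ell,n-2]$, so there are no high pairs. We put $k=n-2-\ell$, the largest number of variables that a test omits.

### 4.1 Find the Skeleton

By Proposition 1, a false edge $ij$ is deleted as soon as a test omits exactly $R_{ij}$. The set $R_{ij}\cup\{i\}$ is connected in $G$. It therefore suffices to omit sets $D$ for which $D\cup\{i\}$ is connected in the current graph. If $G^m$ has maximum degree $\Delta$, this produces a record with $\binom n2+n\Delta^{O(k)}$ tests.

By Theorem 1, all surviving false edges lie among $\ell+1$ nodes. This is sharp: if $\ell+1$ sources are parents of all other nodes, every pair of sources survives.

### 4.2 Infer the Directions

Let $\mathcal T$ be the set of unshielded triples of $S$ whose center is missing from the recorded separator of their ends. The second phase of PC orients these triples as v-structures and then applies Meek's rules [14].

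- **R1.** If $p\to q-r$ and $p,r$ are nonadjacent, orient $q\to r$.
- **R2.** If $p\to q\to r$ and $p-r$, orient $p\to r$.
- **R3.** If $p-q\to r$, $p-q'\to r$, $p-r$ and $q,q'$ are nonadjacent, orient $p\to r$.

**Theorem 3.** *The set $\mathcal T$ consists exactly of the v-structures $i\to c\leftarrow j$ of $G$ with $|R_{ij}|\le k$. Every edge oriented in the second phase is an edge of $G$ with the same direction.*

The proof is in Appendix A.3. The forward order has no such guarantee. For the DAG with edges $1\to3\leftarrow2$ and $3\to4$, stopping after stage 0 yields the false v-structure $1\to4\leftarrow2$.

### 4.3 Find a Consistent DAG

The tests can imply more than the rules reveal. Stop the reverse run of Section 3.1 at stage 3. The rules orient all edges into $6$ and $7$. Any consistent DAG must drop an edge of the four-cycle as a low pair, which requires $|R_{ij}|\ge3$. Only the pair $34$ can meet this requirement. So that edge is false in every consistent DAG, although no test deletes it.

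Algorithm 1 confines such reasoning to a small core. Call $x$ *peelable from* a set $W\ni x$ if every unshielded triple of $S$ that lies in $W$ and contains $x$ belongs to $\mathcal T$ exactly when $x$ is its center. Step 2 is a form of the sink elimination of Dor and Tarsi [15].

> **Algorithm 1. A consistent DAG from an interrupted reverse run**
>
> **Input:** $S$, $\mathcal T$, $\ell$. **Output:** a DAG $H$.
>
> 1. Set $Y=V$.
> 2. While some $x$ is peelable from $Y$, orient all edges of $S[Y]$ at $x$ toward $x$, and delete $x$ from $Y$.
> 3. Try every way of deleting or orienting each edge of $S[Y]$. Return the first resulting DAG $H$ on $V$ such that:
>    - **(S1)** the edges of $S$ are exactly the adjacent pairs and the low pairs of $H$;
>    - **(S2)** $\mathcal T$ is the set of v-structures of $H$ whose ends are nonadjacent in $S$.

**Theorem 4.** *Algorithm 1 returns a DAG that agrees with $G$ at all stages $\ell,\dots,n-2$. It runs in time $2^{O(\ell^2)}n^{O(1)}$, and in time $2^{O(\ell)}n^{O(1)}$ when $G$ has bounded degree.*

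The proof is in Appendix A.4.

**Corollary 2.** *If every node of $G$ has at most $\ell$ parents, Theorems 3 and 4 hold with a record of stage $\ell$ alone.*

*Proof.* A nonadjacent pair is separated by the parents of its later node in a topological order. Hence $\mu_{ij}\le\ell$, and by Proposition 1 a record of $[\ell,\ell]$ is a record of $[\ell,n-2]$. ∎

## 5 Limits of Early Stopping

### 5.1 Computational Hardness

Consider the following *reconstruction task*. We receive a record and an oracle for stages $\ell,\dots,n-2$ of an unknown DAG. We must return a DAG that agrees with it at the single stage $\ell$.

**Theorem 5.** *The following hold already for DAGs whose degree is bounded by an absolute constant.*

1. *For every fixed $k\ge0$, the task with $\ell=n-2-k$ has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.*
2. *For every fixed $\varepsilon>0$, the same is true of the task restricted to $\ell\le n^\varepsilon$.*
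3. *Under the exponential time hypothesis, the task cannot be solved in time $2^{o(\ell)}n^{O(1)}$.*
4. *Fix $k\ge 0$. Given a DAG $G$ and nodes $u,v$, it is NP-complete to decide whether some DAG that agrees with $G$ on $[n-2-k,n-2]$ contains $u\to v$.*

The proof is in Appendix A.5.

**Comparison with [5], [7] and [8].** For the forward window $[0,k]$, the problems in (1) and (4) are polynomial [5]. The two orders thus differ in complexity after the same number of stages, which contain the same number of tests. The case $k=0$ of (1) is the known hardness of moral graphs [7, 8]. Part (2) shows that hardness persists until all but $n^\varepsilon$ stages have been run, and part (3) matches Theorem 4.

### 5.2 Latent Variables

Forward early stopping remains sound with latent variables [4]. The reverse order loses this property.

**Proposition 2.** *There is a MAG on nine nodes, without undirected edges, whose window $[5,7]$ is not reproduced by any MAG with the recorded skeleton $S$.*

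*Proof.* Take the edges

$$w\to i\leftarrow w',\quad x\to j\leftarrow x',\quad i\to p\leftrightarrow j,\quad i\leftrightarrow q\leftarrow j,\quad i\leftrightarrow r\leftrightarrow j.$$

Tests in the window omit at most two nodes. Separating $i,j$ requires omitting $p,q,r$, so $ij$ is an edge of $S$. Omitting $i,p$ separates $w,w'$, and omitting $q,r$ separates $w,j$. By (F3), a matching MAG with skeleton $S$ has a collider at $(w,i,w')$ and a noncollider at $(w,i,j)$. This forces $i\to j$. By symmetry it also forces $j\to i$, a contradiction. ∎

## 6 Conclusion

Every window of PC stages is described by an ancestral graph, and agreement on any set of stages can be decided efficiently. A short forward run may draw false arrows, but it is easy to explain by a DAG. A short reverse run draws only true arrows, but it is NP-hard to explain by a DAG.

All results concern the oracle setting. We have not determined whether the exponent $\ell^2$ in Theorem 4 is necessary for unbounded degree. We also give no reconstruction algorithm for windows with both low and high pairs.

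## Appendix

### A.1 Proof of Proposition 1

The set $V\setminus R_{ij}$ is ancestral and contains $i,j$. An ancestral set $A\ni i,j$ meets $R_{ij}$ exactly when it contains a common child of $i,j$, that is, when $ij$ is an edge of $G[A]^m$. By (F1), $A\setminus\{i,j\}$ is a separator whenever $A$ avoids $R_{ij}$.

Let $Z$ be any separator and put $A=an(Z\cup\{i,j\})$. By (F1), $A$ avoids $R_{ij}$. Every set between $Z$ and $A\setminus\{i,j\}$ is a separator, because it is tested in the same moral graph. After reaching $A\setminus\{i,j\}$, add the remaining nodes of $V\setminus R_{ij}$ in topological order. Together with $i,j$, each resulting set is ancestral and avoids $R_{ij}$, so it is a separator. ∎

### A.2 Proof of Theorem 1

Write $C=C_{a,b}(G)$. Ancestors and parents refer to $G$. For a low pair $ij$ we have $|V\setminus R_{ij}|\le a+1$. This has three consequences.

**(U1)** Each node of $U$ precedes all of $R_{ij}$ for some low pair $ij$. It is therefore among the first $a+1$ nodes of any topological order.

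**(U2)** If a v-structure $p\to c\leftarrow q$ has $c\in U$, then $pq$ is low. Indeed, $R_{pq}\supseteq de(c)\supseteq R_{ij}$ for some low pair $ij$.

**(U3)** An ancestral set with at least $a+2$ nodes meets $R_{ij}$ for every low pair $ij$. Hence it contains a common child of every low pair, and it contains $U$.

*The closure is ancestral.* Since $U$ is an ancestral set, every node anterior to $q$ in $C$ lies in $U\cup an(q)$. An arrowhead at $p$ on $pq$ thus implies that $p$ is not anterior to $q$. By acyclicity, an edge with two tails has an end in $U$, and then both its ends are in $U$. Nodes of $U$ receive no arrowheads.

*The closure agrees with $G$.* Fix a test $(u,v,Z)$ with $a\le|Z|\le b$, and put $A=an(Z\cup\{u,v\})$. By (U3), $U\subseteq A$. Every edge of $G$ keeps its tail in $C$, so $A$ is exactly the set anterior to $Z\cup\{u,v\}$ in $C$. Let $\Gamma=G[A]^m$, and let $\Gamma'$ be the augmented graph of $C$ on $A$. By (F1), it suffices to show that $\Gamma-Z$ and $\Gamma'-Z$ have the same components.

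First, $\Gamma\subseteq\Gamma'$. Adjacent nodes of $G$ are adjacent in $C$. A v-structure with center outside $U$ remains a collider in $C$. If its center is in $U$, its ends are adjacent in $C$ by (U2).

For the converse, note that a node $y\in A$ and its parents form a clique of $\Gamma$. If this clique is not contained in $Z$, let $\kappa(y)$ be the component of $\Gamma-Z$ that it meets.

**Claim.** Let $xy$ be an edge of $C[A]$ with an arrowhead at $y$. If $x\notin Z$, or if the edge is bidirected, then $\kappa(x)$ and $\kappa(y)$ are defined and equal.

Since $y\notin U$, the pair is not low. If it is adjacent in $G$, then $x\to y$ in both graphs. In that case $x\notin Z$, and $x$ lies in both cliques.

Otherwise the pair is high. Put $B=an(\{x,y\})\subseteq A$. The set $(Z\cap B)\setminus\{x,y\}$ has at most $b$ nodes, so it is not a separator. By (F1), the graph $G[B]^m\subseteq\Gamma$ contains a path from $x$ to $y$ whose inner nodes avoid $Z$.

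Since $y\notin an(x)$, the node $y$ has no child in $B$. Its neighbor on the path is therefore a parent of $y$, and this parent is an inner node. If the edge is bidirected, the same argument applies at $x$. If it is not, then $x\notin Z$. In both cases the path links the two cliques in $\Gamma-Z$, which proves the claim.

Now let $pq$ be an edge of $\Gamma'-Z$. Suppose first that it is an undirected edge of $C$. Then $p,q\in U$. If they are nonadjacent in $G$, the set $an(\{p,q\})\setminus\{p,q\}$ is a separator, and by (U1) it has fewer than $a$ nodes. So the pair is adjacent in $G$ or low, and by (U3) it is an edge of $\Gamma$.

In every other case, $pq$ comes from an edge with an arrowhead or from a longer path of colliders. The claim applies to each edge of that path, so $\kappa(p)=\kappa(q)$. These components contain $p$ and $q$, respectively.

*The closure is maximal.* Each nonadjacent pair of $C$ has a separator in $G$ with size in the window. We have just shown that it is also a separator in $C$. ∎

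### A.3 Proof of Theorem 3

Let $C=C_{\ell,n-2}(G)$. There are no high pairs, so every edge of $C$ with an end outside $U$ is an edge of $G$ with its true direction. All other edges are undirected.

By Theorem 1 and (F3), $\mathcal T$ is the set of unshielded colliders of $C$. By (U2), these are exactly the v-structures of $G$ whose ends $i,j$ are not low, which means $|R_{ij}|\le k$.

We show by induction that each oriented edge is a directed edge of $C$. In each rule, the edge to be oriented has an end that already receives an arrowhead. That end is outside $U$, so the edge is directed in $C$. Suppose its direction were opposite to the one chosen.

- In R1, $(p,q,r)$ would belong to $\mathcal T$ and would already be oriented.
- In R2, there would be a directed cycle.
- In R3, $r\to p$ implies $p\notin U$, and acyclicity forces $q\to p\leftarrow q'$. This triple would belong to $\mathcal T$ and would already be oriented.

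Each case is a contradiction. ∎

### A.4 Proof of Theorem 4

Call a DAG a *solution* if it satisfies (S1) and (S2). These conditions can be checked in polynomial time. By Appendix A.3, they say that the closure of the DAG has skeleton $S$ and unshielded colliders $\mathcal T$.

Closures of this window have no bidirected edges, whereas a discriminated collider requires one. By (F2) and Theorem 2, the solutions are therefore exactly the DAGs that agree with $G$ on the window.

*The core is small.* Let $Y$ be the set left by Step 2, and let $U$ be the set defined from $G$. Suppose $Y\not\subseteq U$, and take the last node $x$ of $Y\setminus U$ in a topological order. In the closure of $G$, all edges between $x$ and the rest of $Y$ point into $x$. So $x$ is peelable, a contradiction. Hence $Y\subseteq U$ and $|Y|\le\ell+1$.

Step 3 examines at most $3^e$ graphs, where $e\le\binom{\ell+1}2$ is the number of edges of $S[Y]$. Since $S\subseteq G^m$, bounded degree gives $e=O(\ell)$. It remains to show that one of the examined graphs is a solution.

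*Moving the low pairs into the core.* We maintain a solution $H$ and a set $W$ with $Y\subseteq W\subseteq U$, such that $W$ is ancestral in $H$ and contains all low pairs of $H$. Initially $H=G$ and $W=U$. No triple of $\mathcal T$ has its center in $U$. So by (S2), the parents of each node of $W$ form a clique in $S$.

Suppose $W\ne Y$, and let $x$ be the first node of $W$ deleted by the algorithm. It is peelable from $W$, so its set $B$ of $S$-neighbors in $W$ is a clique in $S$. Fix a topological order of $H$. In the manner of arc reversal [16], form $H'$ by two changes:

- The parent set of $x$ becomes $B$.
- For each child $c\in W$ of $x$, the parent set of $c$ becomes the set of nodes of $B$ that precede $c$.

The graph $H'$ is acyclic, as we see by listing $W\setminus\{x\}$, then $x$, then $V\setminus W$. The set $W\setminus\{x\}$ is ancestral in it.

The old parents of such a child $c$, other than $x$, lie in $B$. Hence the only directed edges lost are the edges $x\to c$ with $c\in W$, and these are reversed. The skeleton of $H'$ thus contains that of $H$ and lies within $S$. It includes every edge of $S$ at $x$.

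Parent sets in $W$ remain cliques in $S$, and all other parent sets are unchanged. Therefore (S2) holds for $H'$. To verify (S1), take a pair $ij$ that is nonadjacent in $H'$.

- If $ij\notin S$, then its common children and their descendants lie outside $W$ in both DAGs. So $R_{ij}$ is unchanged, and the pair is not low.
- If $ij\in S$, then the pair is low in $H$ and does not contain $x$. Whenever $x\to c$ is reversed, every old parent of $x$ is a parent of $c$ in $H'$. So $R_{ij}$ loses no node, and the pair remains low.

We replace $(H,W)$ by $(H',W\setminus\{x\})$ and repeat until $W=Y$.

*Matching the orientation outside the core.* Let $H^*$ consist of $H[Y]$ and the edges oriented in Step 2. It is a DAG examined in Step 3, and it has the same skeleton as $H$. The set $Y$ is ancestral in both.

Consider an unshielded triple of this skeleton. If both ends lie in $Y$, then either the whole triple lies in $Y$, where the DAGs coincide, or it is a collider in both.

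Otherwise its ends are not a low pair of $H$, so the triple is unshielded in $S$. It is a collider in $H^*$ exactly when its center is the first of its nodes to be peeled. By the definition of peelable, this happens exactly when it belongs to $\mathcal T$. By (S2), that is exactly when it is a collider in $H$.

Thus $H^*$ is Markov equivalent to $H$, and it is a solution. ∎

### A.5 Proof of Theorem 5

*Preparing the formula.* Take a CNF formula in which each clause has at most four literals, on distinct variables. Following Tovey [17], replace a variable with $r$ occurrences by $r+2$ copies. Use a different copy for each occurrence, and tie the copies together by a cycle of implications.

This preserves satisfiability and increases the size linearly. Each variable now occurs in at most three clauses, and any two clauses share at most one variable. Number the clauses $1,\dots,m$, and fix $k\ge0$.

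*The graph.* Build a DAG $G_0$ as follows.

1. Create a path $s_1\to\dots\to s_{2m}$, with edges $s_{2c-1}\to p_c$ and $s_{2c}\to q_c$ for each clause $c$. Call this tree $T$, and call $\{p_c,q_c\}$ a *clause pair*.
2. Create a node $x$ for each variable. For a literal $\lambda$, let $Q_\lambda$ be the union of the pairs of the clauses that contain $\lambda$.
3. Let $f_1,\dots,f_h$ be all pairs, other than clause pairs, that lie in some set $\{x\}\cup Q_\lambda$ with $\lambda\in\{x,\bar x\}$. For each $f_r$, create a node $w_r$ with parent set $f_r$.
4. Create a path $t_1\to\dots\to t_{h+k}$, with edges $w_r\to t_r$ for $r\le h$.

Let $S$ be $G_0^m$ with all clause pairs added. It has bounded degree and $n=N+k$ nodes, where $N$ is linear in the size of the formula. Put $\ell=N-2$. We may assume that $\ell$ exceeds the maximum degree of $S$.

*From assignments to DAGs.* For a satisfying assignment $\tau$, obtain $G_\tau$ from $G_0$ by giving each variable node $x$ the parent set $Q_\lambda$ of its true literal. Each clause pair acquires a common child, and every other new moral edge is some $f_r$. Hence $G_\tau^m=S$.

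Any set of at least $N$ nodes contains one of $t_h,\dots,t_{h+k}$. Its ancestors then include all nodes except possibly a final piece of that path. By (F1), every test at stages $\ell,\dots,n-2$ is answered by ordinary vertex separation in $S$. The oracle and a record can thus be supplied in polynomial time without knowing $\tau$.

*Agreement fixes the moral graph.* Suppose a DAG $H$ agrees with $S$ at stage $\ell$. A pair $ij\notin S$ has a separator of size $\ell$ that contains all $S$-neighbors of $i$. So the skeleton of $H$ lies in $S$, and by Proposition 1 such a pair has no common child in $H$. Thus $H^m\subseteq S$.

Conversely, a pair outside $H^m$ has $\nu_{ij}=n-2$ in $H$. It also has $\mu_{ij}\le\ell$, because the parents of its later node separate it. By Proposition 1 it has a separator of size $\ell$, so it is not an edge of $S$. Therefore $H^m=S$.

*From DAGs to assignments.* No edge of $T$ lies in a triangle of $S$. Hence each edge of $T$ is present in $H$ in some direction, and its head has no other parent. The heads are distinct, so exactly one node $\rho$ of $T$ is not a head. Following parents shows that $\rho$ is an ancestor of all of $T$.

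It follows that $H$ has no further edge between nodes of $T$, since such an edge would have to enter $\rho$ and close a cycle. Each clause pair is therefore nonadjacent in $H$ and has a common child outside $T$. The only common neighbors of $p_c,q_c$ outside $T$ are the variables of $c$. Say that a variable *serves* $c$ if it is a common child of $p_c,q_c$.

A variable $x$ cannot serve both a clause $c$ containing $x$ and a clause $c'$ containing $\bar x$. These clauses share no literal, so $p_c$ and $p_{c'}$ are nonadjacent in $S=H^m$. We can thus set each variable to satisfy all the clauses it serves, and this assignment satisfies the formula.

*Parts (1)–(3).* To decide satisfiability, run the reconstruction algorithm for its allowed time, extract an assignment from its output, and check it. A fixed $k$ gives (1), and $k=N^{\lceil1/\varepsilon\rceil}$ gives (2). Under the exponential time hypothesis, 3-SAT cannot be solved in time subexponential in the number of clauses [18]. Since $\ell$ is linear in that number, (3) follows.

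*Part (4).* Membership in NP follows from Corollary 1. Given a 3-CNF formula $\varphi$, add a new variable $z$ positively to every clause. Add also the clauses $c^*=z\vee y$ and $\bar z\vee\bar y$, with $y$ new. Apply the construction above, and let $G=G_\tau$ for an assignment with $z$ true and $y$ false.

Let $z^*$ be the copy of $z$ in $c^*$, and let $c'$ be the implication clause that contains $\bar z^*$. We ask about the edge $p_{c'}\to z^*$.

If $\varphi$ is satisfiable, the new formula has a satisfying assignment with $z$ false. The corresponding DAG agrees with $G$ on the window and contains the edge.

If $\varphi$ is unsatisfiable, every satisfying assignment has $z$ true and $y$ false. In every DAG that agrees with $G$ on the window, $z^*$ must then serve $c^*$. Since $p_{c'}$ and $p_{c^*}$ are nonadjacent in $S$, the node $p_{c'}$ cannot also be a parent of $z^*$. ∎

## References

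[1] K. Zhang, C. Tian, T. Johnson, K. Zhang, and X. Jiang, "A fast PC algorithm with reversed-order pruning and a parallelization strategy," arXiv:2109.04626, 2021.

[2] P. Spirtes, C. Glymour, and R. Scheines, *Causation, Prediction, and Search*. MIT Press, 2000.

[3] T. Verma and J. Pearl, "Equivalence and synthesis of causal models," in *UAI*, 1990.

[4] P. Spirtes, "An anytime algorithm for causal inference," in *AISTATS*, 2001.

[5] M. Wienöbst and M. Liśkiewicz, "Recovering causal structures from low-order conditional independencies," in *AAAI*, 2020.

[6] M. Kocaoglu, "Characterization and learning of causal graphs with small conditioning sets," in *NeurIPS*, 2023.

[7] T. Verma and J. Pearl, "Deciding morality of graphs is NP-complete," in *UAI*, 1993.

[8] Y. Li, K. Korb, and L. Allison, "The complexity of morality: Checking Markov blanket consistency with DAGs via morality," arXiv preprint, 2019.

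[9] J.-P. Pellet and A. Elisseeff, "Using Markov blankets for causal structure learning," *Journal of Machine Learning Research*, vol. 9, 2008.

[10] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Annals of Statistics*, vol. 30, 2002.

[11] P. Spirtes and T. Richardson, "A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias," in *AISTATS*, 1997.

[12] R. A. Ali, T. Richardson, and P. Spirtes, "Markov equivalence for ancestral graphs," *Annals of Statistics*, vol. 37, 2009.

[13] S. Acid and L. M. de Campos, "An algorithm for finding minimum d-separating sets in belief networks," in *UAI*, 1996.

[14] C. Meek, "Causal inference and causal explanation with background knowledge," in *UAI*, 1995.

[15] D. Dor and M. Tarsi, "A simple algorithm to construct a consistent extension of a partially oriented graph," UCLA Technical Report R-185, 1992.

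[16] R. Shachter, "Evaluating influence diagrams," *Operations Research*, vol. 34, 1986.

[17] C. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics*, vol. 8, 1984.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, 2001.

[19] M. Franquesa Monés, J. Zhang, and C. Uhler, "On the number of conditional independence tests in constraint-based causal discovery," arXiv:2603.21844, 2026.
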